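# Limits of Multi-Study Learning for Heterogeneous Treatment Effects: A Minimax Rate with Infinitely Many Elbows in the Number of Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-study $R$-learner of Shyr, Ren, Patil and Parmigiani targets a membership-weighted average of study-specific heterogeneous treatment effects (HTEs), and lets both effects and propensity scores differ between studies. We ask how well any method can estimate this average at a point, when $n$ observations are spread over $K$ studies of comparable size $m=n/K\ge n^{\varepsilon}$. There are $d$ covariates. Propensity scores have Hölder smoothness $\alpha$, while outcome regressions and covariate densities have smoothness $\gamma>\alpha$. We prove the minimax lower bound
$$\max_{j\ge0}\,(nm^j)^{-1/(2+d\omega_j)},\qquad \omega_j=\frac{(j+1)\gamma-\alpha}{\gamma\{\gamma+(j-1)\alpha\}},$$
and attain it up to a constant when $\gamma\le\alpha+1$. Every $j$ dominates for some range of $K$. For all $\alpha<\gamma$ and $m\asymp n^\zeta$, the oracle rate $n^{-\gamma/(2\gamma+d)}$ is attainable if $\zeta$ exceeds $d(\gamma-\alpha)/\{\gamma(2\gamma+d)\}$, and unattainable if $\zeta$ is smaller. As $\zeta\to0$, the minimax exponent tends to $\alpha/(2\alpha+d)$. If $\gamma\le\alpha+1$ and all studies share one effect function, only the terms $j=0,1$ remain. Ensembles of bounded study-specific estimates cannot converge faster than $m^{-\gamma/d}$.

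## 1. Introduction

A heterogeneous treatment effect (HTE) describes how the benefit of a treatment depends on a patient's covariates. One study is seldom large enough to estimate it well, so it is natural to combine many. Sites differ, however, in whom they treat and in how well the treatment works. Each added site brings its own unknown propensity score and effect function.

Shyr, Ren, Patil and Parmigiani (2023) formulated this problem without transportability, that is, without assuming that the study-specific effects $\tau_k$ agree. Their estimand is the overall HTE $\tau(x)=\sum_k p(k\mid x)\tau_k(x)$, where $p(k\mid x)$ is the probability of membership in study $k$. Their method extends the $R$-learner of Nie and Wager (2021). For a fixed number of studies they state asymptotic normality. For two studies with different propensity scores, they state an efficiency gain over an ensemble of study-specific fits. This raises two questions. How many heterogeneous studies can be combined at the rate of an oracle that knows the propensity scores? How much can be gained over an ensemble?

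Existing minimax theory does not answer them. For one study, Kennedy et al. (2024) found a pointwise rate with a single elbow. Hou and Li (2026) treat uniform and rough designs, and Liu and Neykov (2026) treat global losses. Two results with many groups are closest to ours. Zeng et al. (2024) study average effects over many discrete strata, each with a scalar propensity score. Cai and Yuan (2011) estimate the mean of many smooth curves, sampled on a common grid or at points drawn independently of the curves. Here each study has a smooth curve, and its unknown propensity score may depend on that curve. This is an incidental parameter problem (Neyman and Scott, 1948) whose incidental parameters are functions.

We work at a fixed point, with studies of comparable size $m\ge n^\varepsilon$, $\alpha$-smooth propensity scores, and $\gamma$-smooth outcome regressions and covariate densities. Our contributions are as follows. 1) For all $\alpha<\gamma$, we prove a lower bound with infinitely many elbows in the number of studies. 2) For $\gamma\le\alpha+1$, we attain it without logarithmic loss. 3) For all $\alpha<\gamma$, we find the exact exponent of the study size at which the oracle rate is lost. 4) For $\gamma\le\alpha+1$, we find the exact rate under transportability, which has one elbow. 5) We show that ensembles of bounded estimates are polynomially suboptimal when $m\asymp n^\zeta$ with $\zeta<d/(2\gamma+d)$.

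The elbows have a simple source. If studies that treat more often near $x$ also have larger outcomes there, pooling is biased. Removing this bias to order $j$ takes $j+1$ observations from one study, all near $x$. Such groups become rare as studies shrink.

We use two established techniques. The first is moment matching (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016), which Aronow and Lopatto (2026) recently applied to groups of nearby observations under rough designs. The second is the truncated higher-order expansion of Robins et al. (2008). To our knowledge, the two-scale prior below and the exchange of factors in Proposition 1, which make the bounds meet, are new.

Section 2 gives the setup and the estimator, Section 3 states the results, and Section 4 works through an example. Proofs are in the Appendix.

## 2. Methods

### 2.1 Problem Setup

We observe $n$ independent copies of $(Y,X,A,S)$. The outcome satisfies $|Y|\le1$, the covariates lie in $[-1,1]^d$, the treatment is $A\in\{0,1\}$, and the study label is $S\in\{1,\dots,K\}$. Write $f_k(x)/K$ for the joint density of $(X,S)$, so that $p(k\mid x)=f_k(x)/\sum_l f_l(x)$. Let $e_k(x)=\mathrm{pr}(A=1\mid X=x,S=k)$ and $m=n/K$.

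**Definition 1.** With potential outcomes $Y(a)$, let $\mu_k^{(a)}(x)=E[Y(a)\mid X=x,S=k]$. The study-specific HTE is $\tau_k=\mu_k^{(1)}-\mu_k^{(0)}$. The overall HTE is $\tau(x)=\sum_kp(k\mid x)\tau_k(x)$.

Our target is $\tau(0)$.

**Assumption 1 (Identification).** $Y=Y(A)$, and $E[Y(a)\mid A=a,X,S]=E[Y(a)\mid X,S]$ for $a=0,1$.

**Assumption 2 (Positivity).** For a fixed $c_0\in(0,2^{-d-1}]$ and all $k$, we have $f_k\ge c_0$ and $c_0\le e_k\le1-c_0$.

We use the model of Shyr et al. but none of their theorems, because Proposition 1 of their arXiv version fails when propensity scores differ. Take $K=2$, $p(k\mid x)=1/2$, $e_1=1/2$, $e_2=1/4$ and $Y(0)=Y(1)=1\{S=1\}$. Their error term is then $Y-1/2$. Its mean given $A=1$ is $1/6$, where the proposition asserts zero. The population minimizer of their loss gives the overall effect $2/3-2/5=4/15$, although $\tau=0$. Our estimator therefore keeps the study labels throughout.

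### 2.2 Multiscale Expansion

Fix a study $k$ and an arm $a$, and put
$$f=f_k,\quad \mu=\mu_k^{(a)},\quad \theta=\mu(0),\quad D(x)=f(x)\,\mathrm{pr}(A=a\mid X=x,S=k),\quad G=D\mu .$$
Integrals of $f$, $D$ and $G$ have unbiased estimators. We will approximate $\theta=G(0)/D(0)$ by products of such integrals.

Let $0<\alpha<\gamma$ be the smoothness indices of Section 3.1. Let $\Phi$ be a bounded kernel on $[-1,1]^d$ with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil-1$. For an integer *level* $\ell$, put $\Phi_\ell(x)=2^{d\ell}\Phi(2^\ell x)$. Let $F_\ell,D_\ell,G_\ell$ be the integrals of $f,D,G$ against $\Phi_\ell$. For a target accuracy $2^{-L}$, define the base level
$$\ell_*=\big\lfloor\min\{L/\gamma,\ (\log_2m)/(2\alpha+d)\}\big\rfloor$$
and set
$$g_\ell=\frac{G_\ell}{D_{\ell_*}},\qquad \eta_\ell=\frac{D_{\ell-1}-D_\ell}{D_{\ell_*}},\qquad r_\ell=\frac{G_\ell-\theta D_\ell}{D_{\ell_*}} .$$

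A *word* $w=(\ell_1,\dots,\ell_j)$ is a sequence of levels above $\ell_*$. Write $|w|$ for their sum, $\bar w$ for their maximum, and $w^-$ for $w$ with one largest entry deleted. Put $\eta_w=\prod_i\eta_{\ell_i}$, with $\eta_\emptyset=1$.

**Proposition 1.** *Let $\mathcal C$ be a finite set of words containing $\emptyset$, with integer cutoffs $\Lambda(w)\ge\ell_*$. Suppose that*
$$(w,\ell)\in\mathcal C\quad\Longrightarrow\quad w\in\mathcal C\ \text{ and }\ \ell\le\Lambda(w).\tag{1}$$
*Let $\mathcal B=\{(w,\ell)\notin\mathcal C: w\in\mathcal C,\ \ell_*<\ell\le\Lambda(w)\}$, and define*
$$\Theta=\sum_{w\in\mathcal C}g_{\Lambda(w)}\eta_w+\sum_{z\in\mathcal B}(g_{\bar z-1}-g_{\bar z})\,\eta_{z^-}.\tag{2}$$
*Then*
$$\Theta-\theta=\sum_{w\in\mathcal C}r_{\Lambda(w)}\eta_w+\sum_{z\in\mathcal B}(r_{\bar z-1}-r_{\bar z})\,\eta_{z^-}.\tag{3}$$

The first sum in (2) is a truncated geometric series, which leaves behind the products $\theta\eta_z$ for $z\in\mathcal B$. The second sum cancels each of them by exchanging its finest treatment factor for an outcome factor. The exchange does not raise the order of the statistic.

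For accuracy $2^{-M}$, where $0\le M\le L$, we choose $\mathcal C$ and $\Lambda$ as follows. Fix a constant $\sigma\in(0,\gamma-\alpha)$ with $\sigma L\le\alpha\gamma\ell_*$, and let $\alpha'=\alpha+\sigma$. For a word of length $j$, put $b_j=M/\{\gamma+(j-1)\alpha\}$ and $\Delta(w)=jb_j-|w|$. A nonempty word belongs to $\mathcal C$ if and only if
$$(\gamma-\alpha')(\bar w-b_j)\le\alpha'\Delta(w).\tag{4}$$
The cutoffs are
$$\Lambda(w)=\max\{\ell_*,\lfloor\Lambda^*(w)\rfloor\},\qquad \gamma\Lambda^*(w)=M-\alpha|w|+\sigma\Delta(w).\tag{5}$$
The tilt $\sigma$ serves only to remove logarithmic factors.

### 2.3 Multi-Study Estimator

The estimator has three steps.

1. Draw $N\sim\mathrm{Poisson}(n/2)$, and return $0$ if $N>n$. Otherwise assign the first $N$ observations independently and uniformly to $Q$ folds, where $Q$ is a large constant. A fold estimates $G_\ell$ by $(2Q/m)\sum_i\Phi_\ell(X_i)Y_i1\{S_i=k,A_i=a\}$, and estimates $D_\ell$ and $F_\ell$ likewise. The reciprocal $1/D_{\ell_*}$ is estimated by recursion (A3) in the Appendix.

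2. In each study and arm, obtain $\hat\theta_M$ by replacing the factors in (2) with estimates. Different factors of a product use disjoint groups of folds. Estimate the $F_\ell$ from one further fold, and form
$$U_{k,a}=\hat F_{\ell_*}\hat\theta_L+\sum_{\ell_*<\ell\le L/\gamma}(\hat F_\ell-\hat F_{\ell-1})\,\hat\theta_{M_\ell},\qquad M_\ell=L-\gamma\ell+\alpha\ell_* .\tag{6}$$

3. Let $\bar U$ and $\bar F$ be the averages over studies of $U_{k,1}-U_{k,0}$ and $\hat F_{\lfloor L/\gamma\rfloor}$. Return $\bar U/\max(\bar F,c_0)$, truncated to $[-2,2]$.

Truncation is applied only after averaging. Proposition 2 shows why the order matters.

## 3. Theoretical Analysis

### 3.1 Assumptions

Let $\|\cdot\|_s$ be the Hölder norm on $[-1,1]^d$. It is the largest of the sup norms of the derivatives up to order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of highest order.

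**Assumption 3 (Smoothness).** For fixed $0<\alpha<\gamma$ and $C_0\ge1$, the norms $\|e_k\|_\alpha$, $\|\mu_k^{(a)}\|_\gamma$ and $\|f_k\|_\gamma$ are at most $C_0$ for all $k$ and $a$.

**Assumption 4 (Study size).** $m\ge n^\varepsilon$ for a fixed $\varepsilon>0$.

No assumption links different studies. Define
$$\mathcal R=\inf_{\hat\tau}\sup\big\{E(\hat\tau-\tau(0))^2\big\}^{1/2},$$
with the supremum over all laws satisfying Assumptions 1–3. Define $\mathcal R^{\rm tr}$ in the same way over the transportable laws, those with $\tau_1=\dots=\tau_K$. All results hold for sufficiently large $n$. Constants in $\lesssim$ and $\asymp$ depend only on $d,\alpha,\gamma,c_0,C_0,\varepsilon$ unless stated otherwise.

### 3.2 Results

For $j\ge0$, let
$$\omega_j=\frac{(j+1)\gamma-\alpha}{\gamma\{\gamma+(j-1)\alpha\}},\qquad \rho_j=(nm^j)^{-1/(2+d\omega_j)},\qquad \rho=\max_{j\ge0}\rho_j .$$
The $\omega_j$ increase from $1/\gamma$ to $1/\alpha$. Thus $\rho_0=n^{-\gamma/(2\gamma+d)}$ is the oracle rate, which kernel-smoothed inverse weighting attains for any $K$ if the $e_k$ are known.

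Write $m=n^\zeta$. Cross-multiplying exponents shows that $\rho_j\ge\rho_{j-1}$ exactly when $\zeta\le\zeta_j$, where
$$\zeta_j=\frac{d(\gamma-\alpha)^2}{(2\gamma+d)\{\gamma+(j-1)\alpha\}\{\gamma+(j-2)\alpha\}+dj(j-1)\alpha(\gamma-\alpha)},\qquad j\ge1 .$$
This sequence decreases strictly to zero from $\zeta_1=d(\gamma-\alpha)/\{\gamma(2\gamma+d)\}$. Setting $\zeta_0=1$, we have $\rho=\rho_j$ for $\zeta_{j+1}\le\zeta\le\zeta_j$. So the exponent of $\rho$ is piecewise linear in $\zeta$, with infinitely many elbows.

**Theorem 1 (Lower bound).** *Under Assumptions 1–4, $\mathcal R\gtrsim\rho$. This holds even if it is known that $X$ is uniform, $p(k\mid x)=1/K$, and $\mu_k^{(0)}=0$ for every $k$.*

In particular, the bound holds in the usual $R$-learner models, whatever smoothness they assign to the baseline.

The upper bounds rest on a bias–variance tradeoff within one study. Let $v_\ell=2^{d\ell}/m$ and $\bar\omega_j=\gamma^{-1}\sum_{i=0}^j(1-\alpha/\gamma)^i$. Note that $\bar\omega_j=\omega_j$ for $j=0,1$.

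**Lemma 1.** *Suppose that Assumptions 1–4 hold, $n^{-1/2}\le2^{-L}\le n^{-\alpha/(4\alpha+2d)}$, and $0\le M\le L$.*

*(a) If $\gamma\le\alpha+1$, then*
$$|E\hat\theta_M-\theta|\lesssim2^{-M},\qquad \mathrm{var}(\hat\theta_M)\lesssim v_{\ell_*}+V(M),\qquad V(M)=\max_{j\ge0}\frac{2^{d\omega_jM}}{m^{j+1}} .$$

*(b) For any $\gamma>\alpha$, another statistic of the study's data satisfies these bounds with*
$$V(M)=\frac{2^{dM/\gamma}}m+(\log n)^C\max_{j\ge1}\frac{2^{d\bar\omega_jM}}{m^{j+1}}$$
*for a constant $C$.*

**Theorem 2 (Minimax rate).** *Under Assumptions 1–4 with $\gamma\le\alpha+1$, we have $\mathcal R\asymp\rho$. The estimator of Section 2.3 with $2^{-L}=\rho$ attains this rate.*

**Theorem 3 (Transportability).** *Under Assumptions 1–4, $\mathcal R^{\rm tr}\gtrsim\max(\rho_0,\rho_1)$. If $\gamma\le\alpha+1$, then $\mathcal R^{\rm tr}\asymp\max(\rho_0,\rho_1)$.*

For $\gamma\le\alpha+1$, heterogeneity in the nuisance functions alone therefore produces the first elbow. All later elbows are the price of giving up transportability.

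**Theorem 4 (Arbitrary smoothness).** *Under Assumptions 1–4, for a constant $C$,*
$$\mathcal R\lesssim\rho_0+(\log n)^C\max_{j\ge1}(nm^j)^{-1/(2+d\bar\omega_j)}\lesssim n^{-\alpha/(2\alpha+d)} .$$
*Suppose that $m\asymp n^\zeta$ for a fixed $\zeta\in(0,1]$, and let constants depend on $\zeta$.*

*(a) If $\zeta>\zeta_1$, then $\mathcal R\asymp\rho_0$. If $\zeta<\zeta_1$, then $\mathcal R\ge\mathcal R^{\rm tr}\gtrsim n^c\rho_0$ for some $c>0$.*

*(b) For every $c>0$, we have $\mathcal R\gtrsim n^{-\alpha/(2\alpha+d)-c}$ whenever $\zeta$ is small enough.*

With many small studies, the smoothness of the propensity scores thus replaces that of the effect in the classical rate. The $R$-learner was designed to avoid this in one study. Across many studies no method can avoid it.

**Proposition 2 (Ensembles).** *Let $\hat\tau=\sum_kp(k\mid0)\hat\tau_k$, where $\hat\tau_k$ depends only on the data of study $k$ and $|\hat\tau_k|\le C_1$ for a fixed $C_1\ge1$. Under Assumptions 1–4, its worst-case bias is at least a constant multiple of $m^{-\gamma/d}$, with the constant depending also on $C_1$. If $m\asymp n^\zeta$ with fixed $0<\zeta<d/(2\gamma+d)$, this exceeds $\mathcal R$ by a positive power of $n$.*

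## 4. An Example

Take $d=4$, Lipschitz propensity scores ($\alpha=1$) and $\gamma=2$. Theorem 2 gives
$$\mathcal R\asymp\max_{j\ge0}\,(nm^j)^{-(j+1)/(6j+4)},$$
with elbows at $\zeta_j=1/(3j^2+j)$. The table lists the exponent $r$ in the rate $n^{-r}$.

| Study size $m$ | $n^{1/2}$ | $n^{1/4}$ | $n^{1/14}$ | $n^{1/30}$ | $n^\zeta$, $\zeta\to0$ |
|---|---|---|---|---|---|
| Minimax | 1/4 | 1/4 | 3/14 | 1/5 | 1/6 |
| Minimax, transportable effects | 1/4 | 1/4 | 3/14 | 31/150 | 1/5 |
| Bounded ensemble, at best | 1/4 | 1/8 | 1/28 | 1/60 | 0 |

Bounded ensembles lose the oracle rate beyond $n^{1/2}$ studies. Our estimator keeps it up to $n^{3/4}$ studies, and no estimator keeps it beyond that order.

## 5. Discussion

Shyr et al. raise distributed data as a direction for future work. Apart from the random subsampling, our estimator needs only two numbers from each study. The optimal rate in Theorem 2 therefore does not require pooling individual records. The gain over ensembles comes from letting each study report a statistic with very small bias and possibly very large variance.

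Several questions remain. For $\gamma>\alpha+1$, we determine the oracle threshold and the limiting exponent, but our bounds do not match throughout the range between them. Our upper bounds require baselines and covariate densities as smooth as the effects, and rougher ones may make the problem harder. The estimators are tuned using $\alpha$ and $\gamma$, and we make no claim about their performance at practical sample sizes. Studies of bounded size are not covered.

## Appendix

### Proof (Proposition 1)

By definition, $g_\ell=\theta\big(1-\sum_{i=\ell_*+1}^{\ell}\eta_i\big)+r_\ell$. Hence $g_{\ell-1}-g_\ell=\theta\eta_\ell+r_{\ell-1}-r_\ell$. Substituting in (2) gives the right side of (3), plus $\theta$ times
$$\sum_{w\in\mathcal C}\eta_w-\sum_{w\in\mathcal C}\ \sum_{\ell=\ell_*+1}^{\Lambda(w)}\eta_{(w,\ell)}+\sum_{z\in\mathcal B}\eta_z .$$
By (1), the double sum runs once through $(\mathcal C\setminus\{\emptyset\})\cup\mathcal B$. The display therefore equals $\eta_\emptyset=1$. $\square$

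### Proof (Theorem 1)

Let $\psi$ be a smooth function supported in $[-1,1]^d$, with $0\le\psi\le1=\psi(0)$. Let $\kappa\le1/4$ be a small constant. Throughout, $X$ is uniform and independent of the uniform label $S$. Given $(X,S)$, the potential outcomes take values $\pm1$ and are independent of $A$.

For the bound $\rho_0$, take $e_k=1/2$, $\mu_k^{(0)}=0$ and $\mu_k^{(1)}=\pm\kappa h^\gamma\psi(x/h)$, with $h^\gamma=\rho_0$. The Kullback–Leibler divergence between the two samples is $O(n\kappa^2h^{2\gamma+d})=O(\kappa^2)$. The targets differ by $2\kappa\rho_0$, so the two-point argument gives $\mathcal R\gtrsim\rho_0$.

Now suppose that $\rho=\rho_j$ with $j\ge1$. Assumption 4 bounds $j$ by a constant.

*Scales.* Put $\delta=\rho^{1/\{\gamma+(j-1)\alpha\}}$ and $h=\delta^{1-\alpha/\gamma}\ge\delta$. Then $\delta^{j\alpha}h^\gamma=\rho$ and $\delta^jh=\rho^{\omega_j}$, so
$$K(m\delta^d)^j(mh^d)\rho^2=1 .$$
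The inequality $\rho_j\ge\rho_{j-1}$ gives $m\rho^{d(\omega_j-\omega_{j-1})}\le1$. Moreover,
$$\omega_j-\omega_{j-1}=\frac{(\gamma-\alpha)^2}{\gamma\{\gamma+(j-1)\alpha\}\{\gamma+(j-2)\alpha\}},$$
so $\rho^{\omega_j-\omega_{j-1}}=h^{(\gamma-\alpha)/\{\gamma+(j-2)\alpha\}}\ge h$. It follows that $m\delta^d\le mh^d\le1$, and hence $K\rho^2\ge1$.

*Priors.* Let $u(x)=\kappa\delta^\alpha\psi(x/\delta)$ and $t(x)=\kappa h^\gamma\psi(x/h)$. Draw $\lambda_k=\cos\vartheta_k$ independently, with $\vartheta_k$ uniform on $[0,\pi]$. Let $T_j(\cos\vartheta)=\cos j\vartheta$ be the Chebyshev polynomial. The two priors are
$$e_k=\frac{1-\lambda_ku}2,\qquad \mu_k^{(0)}=0,\qquad \mu_k^{(1)}=\pm\frac{T_j(\lambda_k)\,t}{1-\lambda_ku}.$$
Since $h^\gamma\delta^\alpha=\delta^\gamma$, we have
$$\frac{t(x)}{1-\lambda u(x)}=t(x)+\kappa^2\delta^\gamma W(x/\delta),\qquad W(z)=\frac{\lambda\psi(z)\psi(z\delta/h)}{1-\lambda\kappa\delta^\alpha\psi(z)} .$$
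Each derivative of $W$ is uniformly bounded. Thus $\|\mu_k^{(1)}\|_\gamma=O(\kappa)$ and $\|e_k-1/2\|_\alpha=O(\kappa)$. Both priors lie in the model for small $\kappa$.

*Separation.* We have $E[\lambda^rT_j(\lambda)]\ge0$ for all $r$, and $E[\lambda^jT_j(\lambda)]=2^{-j}$. Expand $1/\{1-\lambda u(0)\}$ in powers of $\lambda$. The prior means of $\tau(0)$ are then $\pm\bar\tau$, with
$$\bar\tau\ge t(0)\{u(0)/2\}^j=2^{-j}\kappa^{j+1}\rho .$$
The prior standard deviation is at most $2h^\gamma K^{-1/2}\le2h^\gamma\rho=o(\rho)$.

*Divergence.* Let $\nu$ be the uniform law of $(x,a,y)$. Given $\lambda$, an observation from a study has $\nu$-density
$$1-\lambda(2a-1)u(x)\pm T_j(\lambda)\,ay\,t(x)\ \ge\ q(x):=1-u(x)-t(x)\ \ge\ \tfrac12 .$$
The functions $1$, $(2a-1)u$ and $ay\,t$ are orthogonal in $L^2(q^{-1}d\nu)$. Their squared norms satisfy
$$1\le a_0\le1+4\kappa h^d,\qquad a_1\le2\kappa^2\delta^{2\alpha+d},\qquad a_2\le2\kappa^2h^{2\gamma+d}.$$

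Let $\mathbb Q_N^\pm$ be the mixture laws of $N$ observations from one study. Expand their densities into products of these three functions. Consider a product with $r$ factors of the second kind and $s$ of the third. In the difference of the densities, its coefficient is zero for even $s$, and is $\pm2E[\lambda^rT_j(\lambda)^s]$ for odd $s$. An odd power of $\cos j\vartheta$ contains only frequencies that are odd multiples of $j$. The coefficient therefore vanishes whenever $r<j$.

Both mixture densities are at least $\prod_iq(x_i)$, so orthogonality gives
$$\chi^2(\mathbb Q_N^+,\mathbb Q_N^-)\le4\sum_{r\ge j,\ s\ge1}\frac{N!}{r!\,s!\,(N-r-s)!}\,a_0^{N-r-s}a_1^ra_2^s .$$
The labels have the same law under both priors, and the studies are independent given the labels. Each study size $N$ is $\mathrm{Binomial}(n,1/K)$, so
$$E\big[N(N-1)\cdots(N-l+1)\,a_0^{N-l}\big]\le m^le^{m(a_0-1)} .$$
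The Kullback–Leibler divergence between the full mixtures is thus at most
$$4K(ma_1)^j(ma_2)\,e^{m(a_0-1+a_1+a_2)}\lesssim\kappa^{2j+2}K(m\delta^d)^j(mh^d)\rho^2=\kappa^{2j+2}.$$

For small $\kappa$, Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the mixtures, any estimator then fails to have the correct sign with probability at least $1/4$. By Minkowski's inequality, $\mathcal R\ge\bar\tau/2-o(\rho)\gtrsim\rho$. $\square$

### Preliminaries for the upper bounds

The range of $L$ in Lemma 1 gives $\ell_*\asymp L\asymp\log n$, so a constant $\sigma$ as in Section 2.2 exists. The definition of $\ell_*$ gives
$$v_{\ell_*}\le m^{-2\alpha/(2\alpha+d)},\qquad 2^{-2\alpha\ell}\le v_\ell\quad\text{for }\ell_*<\ell\le L/\gamma.\tag{A1}$$
Both $v_{\ell_*}$ and $2^{-\ell_*}$ are bounded by negative powers of $n$, so they absorb powers of $L$.

*Sampling.* We analyze the estimators as though observations beyond the $n$th were available. The final estimates are bounded and $\mathrm{pr}(N>n)$ is exponentially small, so this changes their risks negligibly. The samples indexed by study and fold are then independent Poisson processes. Each fold estimates $\int\phi f$, $\int\phi D$ and $\int\phi G$ without bias, with variance $O(m^{-1}\int\phi^2)$.

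*Smoothness.* The function $D$ is $\alpha$-Hölder and at least $c_0^2$. Taylor's theorem gives
$$D_{\ell_*}\ge c_0^2/2,\qquad|\eta_\ell|\lesssim2^{-\alpha\ell},\qquad|F_\ell-f(0)|\lesssim2^{-\gamma\ell}.$$
If $\gamma\le\alpha+1$, then also
$$|r_\ell|\lesssim2^{-\gamma\ell}.\tag{A2}$$
To see this, let $P_D$ be the Taylor polynomial of $D$ at $0$, of degree $\lceil\alpha\rceil-1$. Write
$$G-\theta D=(\mu-\theta)P_D+(\mu-\theta)(D-P_D).$$
The first term is $\gamma$-Hölder and vanishes at $0$. The second is $O(|x|^{\min(\gamma,1)+\alpha})=O(|x|^\gamma)$. Integrating against $\Phi_\ell$ proves (A2).

*Reciprocal.* Let $\hat D^{(s)}$ and $\check D^{(s)}$ estimate $D_{\ell_*}$, all from different folds. Put $Z_s=1/\max(\check D^{(s)},c_0^2/2)$ and
$$I_0=0,\qquad I_s=Z_s+(1-\hat D^{(s)}Z_s)I_{s-1}.\tag{A3}$$
We have $E(Z_s-1/D_{\ell_*})^2\lesssim v_{\ell_*}$. By independence,
$$1-D_{\ell_*}EI_s=(1-D_{\ell_*}EZ_1)^s .$$
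By (A1), a sufficiently large constant $s$ makes this $O(n^{-2})$.

For independent variables, $\mathrm{var}(\prod_iX_i)\le\sum_i\mathrm{var}(X_i)\prod_{i'\ne i}EX_{i'}^2$. Since $I_s$ is a fixed sum of such products, $\mathrm{var}(I_s)\lesssim v_{\ell_*}$.

Each normalized factor is estimated by an independent copy of $I_s$ times an unbiased estimate of its numerator. Its mean is $1+O(n^{-2})$ times its target, and its variance at level $\ell$ is $O(v_\ell)$.

### Proof (Lemma 1(a))

*The index set.* Let $w\in\mathcal C$ have length $j\ge1$. Since $\bar w-b_j\ge-\Delta(w)/j$, condition (4) forces $\Delta(w)\ge0$. Hence $j\ell_*\le|w|\le jb_j\le M/\alpha$, and word lengths are bounded by a constant.

By (4), each entry is at most $b_j+O(\Delta(w))$. The entries sum to $jb_j-\Delta(w)$, so all lie within $O(\Delta(w))$ of $b_j$. The number of words with $\Delta(w)\le y$ is thus at most polynomial in $y$. For each fixed $c>0$,
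$$\sum_{w\in\mathcal C}2^{-c\Delta(w)}\lesssim1.\tag{A4}$$

To check (1), rewrite (4) and (5) as
$$\alpha'|w|+(\gamma-\alpha')\bar w\le M+(j-1)\sigma b_j,\qquad\gamma\Lambda^*(w)=M+j\sigma b_j-\alpha'|w| .$$
Suppose that $(w,\ell)\in\mathcal C$, where $w$ has length $j\ge0$. Then
$$\alpha'(|w|+\ell)+(\gamma-\alpha')\max(\bar w,\ell)\le M+j\sigma b_{j+1}.$$
Bounding the maximum below by $\ell$, and using $b_{j+1}\le b_j$, gives $\ell\le\Lambda^*(w)$. For $j\ge1$, bound it below by $\bar w$ instead, and use $\sigma b_{j+1}\le\sigma L/\gamma\le\alpha\ell_*\le\alpha'\ell$. This gives $w\in\mathcal C$, and proves (1).

Finally, $j\sigma b_j\le\alpha'|w|$, so $\Lambda^*(w)\le M/\gamma$. By (1), every level in use is at most $L/\gamma$.

*Bias.* By (A2), (5) and (A4), the first sum in (3) is bounded by a constant times
$$\sum_{w\in\mathcal C}2^{-\gamma\Lambda^*(w)-\alpha|w|}=2^{-M}\sum_{w\in\mathcal C}2^{-\sigma\Delta(w)}\lesssim2^{-M}.$$

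Let $z\in\mathcal B$ have length $j$, and put $y=\bar z-b_j$. Since (4) fails, $\alpha'\Delta(z)<(\gamma-\alpha')y$. Together with $\Delta(z)\ge-jy$, this forces $y>0$ and places all entries within $O(y)$ of $b_j$. The corresponding term in (3) is bounded by a constant times
$$2^{-\alpha|z|-(\gamma-\alpha)\bar z}=2^{-M+\alpha\Delta(z)-(\gamma-\alpha)y}\le2^{-M-\sigma y}.$$
Counting words as before, these terms sum to $O(2^{-M})$. Estimating the reciprocals adds a bias of $O(n^{-2})$ times a power of $L$. Thus $|E\hat\theta_M-\theta|\lesssim2^{-M}$.

*Variance.* The term of the empty word has variance $O(v_{\Lambda(\emptyset)})=O(v_{\ell_*}+V(M))$. For the other terms we bound second moments.

By (A1) and (A2), the estimates of $\eta_\ell$ and $g_{\ell-1}-g_\ell$ have second moment $O(v_\ell)$. The estimate of $g_\ell$ has second moment $O(1+v_\ell)$. Put $v_w=\prod_iv_{\ell_i}$. The term of $w\in\mathcal C$ then has second moment $O\{(1+v_{\Lambda(w)})v_w\}$, and the term of $(w,\ell)\in\mathcal B$ has second moment $O(v_\ell v_w)$.

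For $w$ of length $j$,
$$|w|+\Lambda^*(w)=\omega_jM-(1-\alpha'/\gamma)\Delta(w).$$
For $j\ge1$ we also have $jb_j\le\omega_{j-1}M$, which reduces to $(j-1)\alpha(\gamma-\alpha)\ge0$ on cross-multiplying. With $c=d(1-\alpha'/\gamma)>0$, it follows that
$$v_w\le2^{-d\Delta(w)}\,\frac{2^{d\omega_{j-1}M}}{m^j},\qquad v_\ell v_w=2^{-d\{\Lambda^*(w)-\ell\}-c\Delta(w)}\,\frac{2^{d\omega_jM}}{m^{j+1}}.\tag{A5}$$
A cutoff $\Lambda(w)$ either equals $\ell_*$, where $v_{\ell_*}\le1$, or is at most $\Lambda^*(w)$. Take square roots in (A5), sum over $\ell\le\Lambda^*(w)$, and then sum over $w$ using (A4). The root mean squares of these terms total $O(V(M)^{1/2})$. $\square$

### Proof (Lemma 1(b))

*Local polynomials.* Let $q=\lceil\gamma\rceil-1$ and $B_\ell=[-2^{-\ell},2^{-\ell}]^d$. Let $\|\cdot\|_{(\ell)}$ be the sup norm on $B_\ell$. Let $\Pi_\ell$ and $\Pi'_\ell$ be the $L^2(B_\ell)$ projections onto polynomials of degrees at most $q$ and $2q$. By scaling, both are bounded in $\|\cdot\|_{(\ell)}$, uniformly in $\ell$. Define
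$$\mathsf g_\ell=\frac{\Pi_\ell G}{D_{\ell_*}},\qquad\xi_{\ell_*}=1-\frac{\Pi'_{\ell_*}D}{D_{\ell_*}},\qquad\xi_\ell=\frac{\Pi'_{\ell-1}D-\Pi'_\ell D}{D_{\ell_*}}\quad(\ell>\ell_*).$$
Taylor's theorem gives $\|\xi_\ell\|_{(\ell)}\lesssim2^{-s(\ell)}$, where $s(\ell_*)=\min(\alpha,1)\ell_*$ and $s(\ell)=\alpha\ell$ for $\ell>\ell_*$.

Let $P$ be the degree-$q$ Taylor polynomial of $\mu$ at $0$. Since $\Pi_\Lambda(PD)=\Pi_\Lambda(P\,\Pi'_\Lambda D)$, every $\Lambda\ge\ell_*$ satisfies
$$P=\mathsf g_\Lambda-\mathsf r_\Lambda+\sum_{\ell=\ell_*}^{\Lambda}\Pi_\Lambda(\xi_\ell P),\qquad\mathsf r_\Lambda=\frac{\Pi_\Lambda\{(\mu-P)D\}}{D_{\ell_*}}.\tag{A6}$$
Here $\|\mathsf r_\Lambda\|_{(\Lambda)}\lesssim2^{-\gamma\Lambda}$.

*Iteration.* Fix a constant integer $J$ with $Js(\ell_*)\ge L$, and put $M^+=M+J\log_2L$. Consider sequences $w=(\ell_1,\dots,\ell_j)$ with $\ell_*\le\ell_i\le\Lambda_{i-1}$, where
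$$\Lambda_0=\max\{\ell_*,\lfloor M/\gamma\rfloor\},\qquad\Lambda_i=\max\Big\{\ell_*,\Big\lfloor\frac{M^+-s(\ell_1)-\dots-s(\ell_i)}\gamma\Big\rfloor\Big\}.$$
For large $n$, the $\Lambda_i$ are nonincreasing. For a polynomial $p$, define
$$O_wp=\big[\Pi_{\Lambda_0}\xi_{\ell_1}\Pi_{\Lambda_1}\xi_{\ell_2}\cdots\Pi_{\Lambda_{j-1}}\xi_{\ell_j}p\big](0),$$
where each projection acts on everything to its right. Since the cubes are nested,
$$|O_wp|\lesssim\|p\|_{(\Lambda_j)}\prod_i\|\xi_{\ell_i}\|_{(\ell_i)}.\tag{A7}$$
Applying (A6) repeatedly gives
$$\theta=\sum_{w:\,j<J}O_w(\mathsf g_{\Lambda_j}-\mathsf r_{\Lambda_j})+\sum_{w:\,j=J}O_wP .$$
The last sum is $O(2^{-Js(\ell_*)})=O(2^{-L})$. The remainder $O_w\mathsf r_{\Lambda_j}$ is $O(2^{-M})$ for the empty sequence, and $O(2^{-M^+})$ for each of the $O(L^J)$ others. Hence $\sum_{j<J}O_w\mathsf g_{\Lambda_j}=\theta+O(2^{-M})$.

*Estimation.* Estimate the factors of each term from disjoint groups of folds, using (A3) for the reciprocals. The bias is $O(2^{-M})$. Write each estimated factor as its mean plus a centered noise. At level $\ell$, the noise has expected squared $\|\cdot\|_{(\ell)}$-norm $O(v_\ell)$. Expand each term by multilinearity and apply (A7), whose constant is valid for arbitrary polynomial factors.

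The terms with exactly one noise have root mean squares totalling $O(v_{\Lambda_0}^{1/2})$. This follows from $\sum_\ell2^{-s(\ell)}\lesssim1$ and $\sum_{\ell\le\Lambda_0}v_\ell^{1/2}\lesssim v_{\Lambda_0}^{1/2}$.

There are $O(L^J)$ terms with two or more noises. If at most one noise has level above $\ell_*$, the second moment is $O(v_{\ell_*}v_{\Lambda_0})$. These terms are negligible by (A1).

Otherwise, let $\ell'_0,\dots,\ell'_i$ be the noise levels above $\ell_*$, in order, with $i\ge1$. By construction,
$$\gamma\ell'_h+\alpha(\ell'_0+\dots+\ell'_{h-1})\le M^+\qquad(0\le h\le i).$$
Their partial sums satisfy $\Sigma_h\le(1-\alpha/\gamma)\Sigma_{h-1}+M^+/\gamma$, so $\Sigma_i\le\bar\omega_iM^+$. The second moment is therefore $O(2^{d\bar\omega_iM^+}/m^{i+1})$. Replacing $M^+$ by $M$ and summing the terms costs only a power of $\log n$. $\square$

### Proof (Theorem 2)

The lower bound is Theorem 1. For the upper bound, note that $M_\ell\in[0,L]$ in (6). By Lemma 1 and telescoping,
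$$|EU_{k,a}-f(0)\theta|\lesssim2^{-L}+\sum_{\ell_*<\ell\le L/\gamma}2^{-\gamma\ell-M_\ell}\lesssim2^{-L}(1+L2^{-\alpha\ell_*})\lesssim2^{-L}.$$

We have $v_\ell\le V(L)$ for $\ell\le L/\gamma$. The first term of (6) therefore has variance $O(V(L))$. By (A1), the term at level $\ell$ has second moment $O\{v_\ell+v_\ell V(M_\ell)\}$.

Since $1/\gamma\le\omega_j\le1/\alpha$, we have $\ell+\omega_jM_\ell\le\ell_*+\omega_jL$. Hence $v_\ell V(M_\ell)\le v_{\ell_*}V(L)$, and
$$\mathrm{var}(U_{k,a})^{1/2}\lesssim V(L)^{1/2}+\sum_{\ell\le L/\gamma}v_\ell^{1/2}+L\{v_{\ell_*}V(L)\}^{1/2}\lesssim V(L)^{1/2}.$$

The studies are independent. Thus $\bar U$ and $\bar F$ estimate $K^{-1}\sum_kf_k(0)\tau_k(0)$ and $K^{-1}\sum_kf_k(0)\ge c_0$, each with mean squared error $O\{2^{-2L}+V(L)/K\}$. The ratio of these targets is $\tau(0)\in[-2,2]$, so
$$E(\hat\tau-\tau(0))^2\lesssim2^{-2L}+V(L)/K.\tag{A8}$$
For $2^{-L}=\rho$, we get $V(L)/K=\max_j\rho^{-d\omega_j}/(nm^j)=\rho^2$. $\square$

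### Proof (Theorem 3)

*Lower bound.* The two laws used for $\rho_0$ in Theorem 1 are transportable. If $\rho_1\ge\rho_0$, use that proof with $j=1$, $\rho=\rho_1$, and independent uniform signs $\lambda_k$. Keep $e_k=(1-\lambda_ku)/2$, and set
$$\mu_k^{(1)}=\pm\frac{\lambda_kt}{1-\lambda_ku},\qquad\mu_k^{(0)}=\pm\frac{\lambda_kt}{1+\lambda_ku}.$$
Every study then has the same effect $\pm2tu/(1-u^2)$, whose magnitude at $0$ is at least $2\kappa^2\rho_1$. The density of an observation is $1-\lambda(2a-1)u\pm\lambda yt$. Odd moments of $\lambda$ vanish, so the divergence calculation is unchanged, with $yt$ in place of $ay\,t$.

*Upper bound.* Take $2^{-L}=\max(\rho_0,\rho_1)$ and $M=L$. For $\ell_*<\ell\le L/\gamma$, the one-letter word $(\ell)$ lies in $\mathcal C$. Write $\Lambda(\ell)$ for its cutoff, and set $\Lambda(\ell_*)=\lfloor L/\gamma\rfloor$. This function is nonincreasing.

Let $\mathcal D$ consist of the pairs of levels in $[\ell_*,L/\gamma]$ with $\ell\le\Lambda(\ell')$ or $\ell'\le\Lambda(\ell)$. It is symmetric, and its section at $\ell'$ is an interval $[\ell_*,\Lambda'(\ell')]$ with $\Lambda'\ge\Lambda$.

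Use superscripts for the arm. Let $\nabla D_\ell=D_\ell-D_{\ell-1}$ for $\ell>\ell_*$ and $\nabla D_{\ell_*}=D_{\ell_*}$, and define $\nabla G_\ell$ likewise. In study $k$, put
$$U_k=\sum_{\mathcal D}\big(\nabla G^1_\ell\nabla D^0_{\ell'}-\nabla D^1_\ell\nabla G^0_{\ell'}\big),\qquad W_k=\sum_{\mathcal D}\nabla D^1_\ell\nabla D^0_{\ell'} .$$
Write $R^a_\ell=G^a_\ell-\mu_k^{(a)}(0)D^a_\ell$. Under transportability, telescoping gives
$$U_k-\tau(0)W_k=\sum_\ell\big(R^1_{\Lambda'(\ell)}\nabla D^0_\ell-R^0_{\Lambda'(\ell)}\nabla D^1_\ell\big).$$
This is $O(2^{-L})$ by (A2), (5) and (A4). Also, $W_k=D^1_{\ell_*}D^0_{\ell_*}+o(1)\ge c_0^4/2$.

Estimate $U_k$ and $W_k$ without bias, using two folds. By (A1), the pairs containing $\ell_*$ contribute variance $O(2^{dL/\gamma}/m)$. By (A5) with $j=1$, the other pairs contribute $O(2^{d\omega_1L}/m^2)$. Both bounds are at most $K2^{-2L}$.

Average each estimate over studies, bound the denominator below by $c_0^4/2$, and truncate the ratio to $[-2,2]$. The root mean squared error is $O(2^{-L})$. $\square$

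### Proof (Theorem 4)

Since $1/\gamma\le\bar\omega_j\le1/\alpha$, the proof of (A8) applies with the statistics and the function $V$ of Lemma 1(b). Choose
$$2^{-L}=\rho_0+(\log n)^C\max_{j\ge1}(nm^j)^{-1/(2+d\bar\omega_j)} .$$
Then $V(L)/K\lesssim2^{-2L}$, which proves the first bound. The maximum is at most $(nm)^{-\alpha/(2\alpha+d)}$, which proves the second.

For (a), we have $\bar\omega_j\le\omega_0+j(\omega_1-\omega_0)$ and $d(\omega_1-\omega_0)=(2+d/\gamma)\zeta_1$. Hence
$$\frac{1+j\zeta}{2+d\bar\omega_j}\ge\frac\gamma{2\gamma+d}\cdot\frac{1+j\zeta}{1+j\zeta_1},$$
with equality for $j=1$. If $\zeta>\zeta_1$, all terms with $j\ge1$ are uniformly polynomially smaller than $\rho_0$. If $\zeta<\zeta_1$, then $\rho_1$ is polynomially larger than $\rho_0$, and Theorem 3 applies.

For (b), choose $j$ with $1/(2+d\omega_j)<\alpha/(2\alpha+d)+c/2$. Then apply Theorem 1 with $j\zeta\le c$. $\square$

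### Proof (Proposition 2)

Use the two laws from the start of the proof of Theorem 1, now with $h^d=1/(2C_1m)$. Couple them so that only outcomes can differ. The data of study $k$ then differ with probability at most $m\kappa h^{\gamma+d}$.

The two expectations of $\hat\tau_k$, and hence those of $\hat\tau$, differ by at most $2C_1m\kappa h^{\gamma+d}=\kappa h^\gamma$. The targets differ by $2\kappa h^\gamma$. One of the two biases is therefore at least $\kappa h^\gamma/2\asymp m^{-\gamma/d}$ in absolute value.

Finally, let $\zeta<d/(2\gamma+d)$. Since $\bar\omega_j\le(j+1)/\gamma$, every $j\ge0$ satisfies
$$(\zeta\gamma/d)(2+d\bar\omega_j)\le\zeta(2\gamma+d)/d+j\zeta<1+j\zeta .$$
The minimum of $(1+j\zeta)/(2+d\bar\omega_j)$ over $j$ is attained, so it strictly exceeds $\zeta\gamma/d$. Theorem 4 completes the proof. $\square$
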